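# Head Allocation in Transformers: An Elementary Proof of the Trade-off Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

A Transformer of fixed width must divide that width between the number of its heads and their dimensions. Yu, Jiang, Cheng, Yu, Li and Li bounded the resulting approximation error for linear sequence targets, using random projections, concentration on the sphere and approximation by exponential sums. We give a short proof that needs none of these tools. (i) If the dimensions of a group of heads add up to at least the token dimension, the group can copy a past token. (ii) If they do not, the claimed bound already pays for ignoring that token. The resulting estimate is stronger than the original: it is deterministic, its terms are smaller, and one network attains it, up to arbitrarily small slack, for all inputs and positions. We also treat networks restricted to the Alibi encoding.

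## 1 Introduction

Multi-head attention splits the model dimension among several heads, and the best split depends on the task. Yu et al. [1] study this question for information extraction, where the target is a linear combination of past tokens. Their main result [1, Theorem 3.1] assigns $H_m$ heads of dimension $d_m$ to the token at lag $m$. For tokens in $\mathbb R^d$ and $d_m\le d$, the error charged to this lag is proportional to
$$
\sqrt{1-\frac{d_m}{d}}+\frac{1.3\,e^{0.02m}}{H_m},
$$
plus a concentration term.

The proof in [1], which is the only one we know of, obtains the two summands separately. For the first, it projects tokens onto a uniformly random subspace and applies spherical concentration and a union bound. For the second, it approximates a unit impulse by $H_m$ exponentials, using a lemma adapted from Wang and E [2].

We consider the two summands together. If $H_md_m<d$, their sum exceeds $1$, which is the cost of ignoring the lag. If $H_md_m\ge d$, the heads can share out the coordinates of the token and copy all of it. Neither case calls for a projection or an approximation rate. The copying construction is essentially that of Cordonnier, Loukas and Jaggi [3]. What we add is the observation that these two cases prove the whole bound.

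Our contributions are as follows.

- We give a self-contained proof of a deterministic, uniform strengthening of [1, Theorem 3.1] (Theorem 3.1 and Corollary 3.2). The entire argument is in Appendix B and uses no lemmas.
- As a supplement, we show that Alibi heads alone attain the same bound under the ordering of the kernel adopted in [1], and that the ordering cannot be omitted for such heads (Section 4). The counterexample also shows that the exponential-sum lemma of [1] fails with its stated constant, so our proof closes a gap in the original one.

**Notations.** We write $[k]=\{1,\dots,k\}$ and $s_+=\max(s,0)$. The symbol $\|\cdot\|$ stands for the Euclidean norm of a vector and the spectral norm of a matrix. The $d\times d$ identity is $I_d$, and $\mathbb I$ denotes an indicator.

## 2 Preliminaries

We recall the single-layer architecture of [1], written one position at a time.

**Input sequence.** An input is $X=(x_t)_{t\in[L]}$ with $x_t\in\mathbb R^d$ and $\|x_t\|\le B$. It is padded by $x_t=0$ for $t\le0$. As in the proof in [1, Appendix D], attention ranges over the whole past, padding included.

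**Embedding layer.** Tokens are embedded as $x_t^{(0)}=W_Ex_t+b_E\in\mathbb R^D$. The proof in [1] places $\mathbb R^d$ in the first $d$ coordinates of $\mathbb R^D$, so it takes $D\ge d$. We do the same, and cover $D<d$ in Proposition 4.3.

**Transformer layer.** There are $M\le L$ groups of heads. Group $m$ has $H_m$ heads of dimension $d_m$, and $D=\sum_{m=1}^MH_md_m$. Each head in group $m$ has its own matrices $W_Q,W_K,W_V\in\mathbb R^{d_m\times D}$ and its own relative positional encoding (RPE) $\phi$. At position $t$ it returns
$$
\sum_{z\ge0}a_t(z)\,W_Vx^{(0)}_{t-z},
\qquad
a_t(z)\propto\exp\Big(\big\langle W_Qx_t^{(0)},W_Kx^{(0)}_{t-z}\big\rangle+\phi(z)\Big),
$$
where the weights $a_t(z)$ sum to $1$. The outputs of all heads are concatenated, multiplied by $W_O\in\mathbb R^{D\times D}$, and added to $x_t^{(0)}$.

The definition in [1, Section 2] requires only that the RPE be causal. It gives as one instance the Alibi encoding $\phi(z)=-pz$, with slope $p>0$ [4].

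**Feed forward network.** A token-wise feed forward network (FFN) maps the result to the output $\mathrm T_t(X)\in\mathbb R^d$. Its width is not part of the budget. As in [1], a linear map will suffice. A two-layer ReLU network realizes any linear map, because $y=y_+-(-y)_+$.

We write $\mathcal T^D$ for the set of these networks with the given groups of heads.

## 3 Bounding the Error with Fixed Model Dimension

In this section we recall the bound of [1] and state our strengthening of it.

**Linear sequence modeling.** The target is $\mathrm H_t(X)=\sum_{i=0}^L\rho_ix_{t-i}$, with kernel $\rho_i\in\mathbb R^{d\times d}$. Define
$$
\mathcal E_D(X)=\inf_{\mathrm T\in\mathcal T^D}\ \max_{t\in[L]}\|\mathrm H_t(X)-\mathrm T_t(X)\|,
\qquad
\overline{\mathcal E}_D=\inf_{\mathrm T\in\mathcal T^D}\ \sup_X\ \max_{t\in[L]}\|\mathrm H_t(X)-\mathrm T_t(X)\|.
$$
Theorem 3.1 of [1] states that, for a random input and any $\delta\in(0,1)$, with probability at least $1-\delta$,
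$$
\begin{aligned}
\mathcal E_D(X)\le{}&B\sum_{m=1}^M\|\rho_m\|\left[\mathbb I_{\{d_m<d\}}\sqrt{1-\frac{d_m}{d}}+\frac{1.3\,e^{0.02m}}{H_m}\right]+B\sum_{k=M+1}^L\|\rho_k\|\\
&+B\sum_{m=1}^M\|\rho_m\|\cdot C\sqrt{\frac{\log(2M/\delta)}{d}},
\end{aligned}
\tag{1}
$$
where $C$ is an absolute constant.

The network in $\mathcal E_D(X)$ may depend on the input. We bound the larger quantity $\overline{\mathcal E}_D$, in which it may not. Call group $m$ *wide* if $H_md_m\ge d$, and let $G\subseteq[M]$ be the set of wide groups.

**Theorem 3.1.** *For every kernel and every allocation $(H_m,d_m)_{m\in[M]}$ with $D\ge d$,*
$$
\overline{\mathcal E}_D\ \le\ B\sum_{k\in[L]\setminus G}\|\rho_k\|\ \le\ B\sum_{m=1}^M\|\rho_m\|\left[\Big(1-\frac{d_m}{d}\Big)_++\frac1{H_m}\right]+B\sum_{k=M+1}^L\|\rho_k\|.
\tag{2}
$$
*Networks with $W_Q=W_K=0$ and a linear FFN suffice.*

The proof is in Appendix B. It has three steps.

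1. All heads of a wide group $m$ attend to lag $m$, each carrying different coordinates. Together they copy $x_{t-m}$.
2. The residual connection supplies $x_t$, and $W_O$ and the FFN apply the kernel. The lags outside $G$ are dropped, which gives the first inequality.
3. A group that is not wide has $d_m/d<1/H_m$, so its bracket in (2) exceeds $1$. This gives the second inequality.

**Corollary 3.2 (Theorem 3.1 of [1]).** *For every distribution of inputs, every $\delta\in(0,1)$ and every $C\ge0$, inequality (1) holds with probability one.*

*Proof.* We have $\mathcal E_D(X)\le\overline{\mathcal E}_D$ for every input. The right side of (2) is at most that of (1), because $s\le\sqrt s$ on $[0,1]$ and $1\le1.3\,e^{0.02m}$. ∎

**Example: N-gram.** Take the target $x_{t-1}+x_{t-2}+x_{t-3}+x_{t-4}$ with $d=8$. For $D=256$, the allocation selected in [1] is $M=4$ and $H_m=d_m=8$. By Theorem 3.1, every allocation with $M=4$ and all $H_md_m\ge8$ has $\overline{\mathcal E}_D=0$. In particular, $D=32$ is enough.

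**Remark 3.3.** Both conventions that we took from the proof in [1] are necessary.

- Suppose that attention could not see the padding. A constant input $x_t=v$ with $\|v\|=B$ would give the same output at every position, while the target $x_{t-1}$ takes both values $0$ and $v$. The error would be at least $B/2$. This contradicts (1) when $M=1$, $d_1=d$, and $H_1$ and $d$ are large.
- Suppose that $D<d$. Then $W_Ev=0$ for some $v$ of norm $B$, so the network cannot distinguish $v$ from $-v$. The target $x_t$ then has $\overline{\mathcal E}_D\ge B$, while the right side of (1) is zero. Hence no uniform version of (1) holds in this range.

## 4 Restricting the Encoding to Alibi

Nothing in this section is needed for Corollary 3.2. Our construction uses an RPE centered at lag $m$, whereas the construction in [1] uses Alibi. We therefore record what holds when only Alibi heads are allowed. The proofs are in Appendix C.

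The discussion following [1, Theorem 3.1] takes the norms $\|\rho_m\|$ in decreasing order. Under that ordering, the restriction to Alibi does not weaken our bound.

**Proposition 4.1 (Ordered kernels).** *Let $D\ge d$. With Alibi heads, $W_Q=W_K=0$ and a linear FFN,*
$$
\overline{\mathcal E}_D\le B\sum_{k=|G|+1}^L\|\rho_k\|.
$$
*In particular, (2) holds for these networks if $\|\rho_1\|\ge\dots\ge\|\rho_M\|$, or if every group is wide.*

A general RPE can select any lag, but Alibi favors recent ones. For Alibi the ordering is therefore a real hypothesis.

**Proposition 4.2 (Unordered kernels).** *Let $\mathrm H_t(X)=x_{t-3}$, $L\ge6$ and $d\ge7$. Take $M=3$, $H_1=H_2=d_1=d_2=1$, $H_3=2$ and $d_3=d$. With Alibi heads, $\overline{\mathcal E}_D\ge B$, even if $W_Q$, $W_K$ and the FFN are arbitrary.*

In this example the right side of (1) tends to $0.65\,e^{0.06}B<0.7B$ as $d\to\infty$. So Alibi networks cannot satisfy (1) uniformly in the input for all kernels.

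Inequality (1) as literally stated does remain true for them, and also for $D<d$, because a network chosen after seeing $X$ can memorize the answer. This degeneracy is our reason for proving Theorem 3.1 for $\overline{\mathcal E}_D$.

**Proposition 4.3 (Input-dependent networks).** *With Alibi heads and a two-layer ReLU FFN of unrestricted width, $\mathcal E_D(X)=0$ for every input, kernel and allocation, including allocations with $D<d$.*

## 5 Conclusion and Limitations

The trade-off bound of [1] follows from a single alternative: a group of heads either has room to copy its token, or the bound allows that token to be dropped. The sharper estimate in (2) depends on the allocation only through the products $H_md_m$.

Like (1), our results place no constraint on the size of the weights, and the weights in our constructions may grow as the infimum is approached. We do not claim that (2) is optimal for every kernel. The results also say nothing about training, so they neither explain nor contradict the trade-offs measured in [1].

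# Appendix

## A Related Works

**Attention as convolution.** Cordonnier, Loukas and Jaggi [3] express a convolution by setting queries and keys to zero and giving each head an RPE that peaks at one shift. Our copying step is their idea, with an absolute value in place of their quadratic. Letting several narrow heads do the work of one wide head is a standard device. It appears, for example, in the proof of the realization theorem of de Feo [5, Theorem 3.3]. We use these ideas, but no result from either paper.

**Exponential sums.** Wang and E [2] obtain rates for Alibi heads by approximating an impulse with exponentials, and [1] follows their approach. Proposition 4.1 uses classical Vandermonde interpolation instead. Gupta, Mehta and Berant [6, Appendix A.4] apply such interpolation to shift kernels in real diagonal recurrences, and show that it requires large coefficients.

**Head count and head dimension.** For retrieval tasks that depend on token content, there are lower bounds in terms of the head dimension [7] and the number of heads [8]. In the present setting the positions to be retrieved are fixed, which is why narrow heads can share one attention pattern.

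## B Proof of Theorem 3.1

Recall that $D\ge d$ and $G=\{m\in[M]:H_md_m\ge d\}$. We build a network that approximates $\rho_0x_t+\sum_{m\in G}\rho_mx_{t-m}$ uniformly.

*Proof.* Fix $p>0$. Take $\varepsilon>0$ such that $A=\rho_0+\varepsilon I_d$ is invertible, which excludes at most $d$ values of $\varepsilon$.

**Embedding layer.** Set $x_t^{(0)}=(x_t,0)\in\mathbb R^D$.

**Multi-head attention layer.** For $m\in G$, give every head of group $m$ the parameters $W_Q=W_K=0$ and $\phi(z)=-p|z-m|$. These heads share the weights
$$
a_m(z)=\frac{e^{-p|z-m|}}{\sum_{s\ge0}e^{-p|s-m|}},
\qquad\text{and}\qquad
\sum_{z\ne m}a_m(z)\le2\sum_{j\ge1}e^{-pj}=\frac2{e^p-1}.
$$
Their value matrices have $H_md_m\ge d$ rows in total. Let $d$ of these rows read the $d$ coordinates of the token, and set the others to zero. The output of the group then contains the vector
$$
u_{m,t}=\sum_{z\ge0}a_m(z)\,x_{t-z},
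\qquad\text{and}\qquad
\|u_{m,t}-x_{t-m}\|\le\frac{4B}{e^p-1}.
$$
Groups outside $G$ are unused, and we set their matrices to zero.

The vector $A^{-1}\sum_{m\in G}\rho_mu_{m,t}$ is a linear function of the concatenated head outputs. Let $W_O$ write it into the first $d$ coordinates, where the residual connection adds $x_t$.

**Feed forward network.** Let the FFN multiply the first $d$ coordinates by $A$. Then
$$
\mathrm T_t(X)=(\rho_0+\varepsilon I_d)\,x_t+\sum_{m\in G}\rho_mu_{m,t}.
\tag{3}
$$

**Approximation error.** For every input and every position,
$$
\|\mathrm H_t(X)-\mathrm T_t(X)\|\le\varepsilon B+\frac{4B}{e^p-1}\sum_{m\in G}\|\rho_m\|+B\sum_{k\in[L]\setminus G}\|\rho_k\|.
$$
Letting $\varepsilon\to0$ and $p\to\infty$ gives the first inequality in (2).

If $m\in[M]\setminus G$, then $d_m/d<1/H_m$, so
$$
\Big(1-\frac{d_m}{d}\Big)_++\frac1{H_m}>1.
$$
The second inequality in (2) follows term by term. ∎

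## C Proofs for Section 4

An Alibi head with slope $-\log\lambda$, where $0<\lambda<1$, has weights $(1-\lambda)\lambda^z$ whenever its query–key products do not depend on $z$. We call $\lambda$ the *ratio* of the head.

### C.1 Proof of Proposition 4.1

Let $K=|G|$ and $f_t(\lambda)=\sum_{z=0}^L\lambda^zx_{t-z}$, so that $f_t(0)=x_t$. Fix $0<\eta<1/(K+1)$. Give all heads of the $j$-th wide group the ratio $j\eta$, and choose their matrices as in Appendix B. This group returns $(1-j\eta)f_t(j\eta)$.

The derivation of (3) works with arbitrary matrices in place of the $\rho_m$. Hence every map
$$
X\longmapsto\sum_{j=0}^KA_jf_t(j\eta),\qquad A_j\in\mathbb R^{d\times d},
\tag{4}
$$
is a uniform limit of Alibi networks of the required form.

The Vandermonde matrix with nodes $0,1,\dots,K$ is invertible. So there are numbers $b_{kj}$, independent of $\eta$, with
$$
\sum_{j=0}^Kb_{kj}\,j^z=\mathbb I_{\{z=k\}}\qquad(0\le k,z\le K),
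$$
where $0^0=1$. For $0\le k\le K$ this gives
$$
\eta^{-k}\sum_{j=0}^Kb_{kj}f_t(j\eta)=x_{t-k}+\sum_{z=K+1}^L\eta^{z-k}\Big(\sum_{j=0}^Kb_{kj}\,j^z\Big)x_{t-z}.
$$
The last sum tends to zero as $\eta\to0$, uniformly in $X$ and $t$. Multiply by $\rho_k$ and sum over $k$. This shows that $\sum_{k=0}^K\rho_kx_{t-k}$ is a uniform limit of maps (4). The remaining lags contribute at most $B\sum_{k=K+1}^L\|\rho_k\|$, which proves the bound.

If the norms are ordered, or if $G=[M]$, then $\sum_{k=1}^K\|\rho_k\|\ge\sum_{m\in G}\|\rho_m\|$, and (2) follows. ∎

### C.2 Proof of Proposition 4.2

Fix a network, and let $\lambda_1,\lambda_2$ be the ratios of the two heads in group 3. Write $q(y)=(y-\lambda_1)(y-\lambda_2)=q_0+q_1y+q_2y^2$, and choose $i$ with $|q_i|$ largest. The polynomial $c(y)=y^{3-i}q(y)/q_i=\sum_{z=1}^5c_zy^z$ satisfies
$$
c_3=1,\qquad|c_z|\le1,\qquad c(\lambda_1)=c(\lambda_2)=0.
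\tag{5}
$$

Choose $v\in\mathbb R^d$ with $\|v\|=B$ such that $\langle W_Qb_E,W_KW_Ev\rangle=0$ for all four heads and $W_VW_Ev=0$ for the two heads of dimension one. These are six linear conditions, so such a $v$ exists. Consider the two inputs $X^\pm$ with $x_{6-z}=\pm c_zv$ for $z\in[5]$ and all other tokens zero.

At position $6$, each head has query $W_Qb_E$, so its query–key products do not depend on the lag. A head with ratio $\lambda$ therefore returns
$$
W_Vb_E\pm(1-\lambda)\,c(\lambda)\,W_VW_Ev=W_Vb_E.
$$
The equality holds by (5) in group 3, and by the choice of $v$ in groups 1 and 2. The residual term is $b_E$ for both inputs. Thus $\mathrm T_6(X^+)=\mathrm T_6(X^-)$, while $\mathrm H_6(X^\pm)=\pm v$. One of the two errors is at least $B$. ∎

**Remark C.1.** Lemma C.1 of [1] asserts that some sum of $n$ decaying exponentials lies within $1.3\,e^{0.02T}/n$ of the unit impulse at $T$, in $\ell_1(\mathbb N)$. For $n=2$ and $T=3$ this number is below $0.7$. However, for any $g(z)=\alpha_1\lambda_1^z+\alpha_2\lambda_2^z$, (5) gives
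$$
\sum_{z=1}^5\big|\mathbb I_{\{z=3\}}-g(z)\big|\ \ge\ \sum_{z=1}^5c_z\big(\mathbb I_{\{z=3\}}-g(z)\big)=1.
$$
So the lemma fails with that explicit constant. We make no claim about the rates in [2], whose constants are left unspecified.

### C.3 Proof of Proposition 4.3

If $X=0$, the zero network is exact. Otherwise, let $x_\tau$ be the first nonzero token, and embed $x_t$ as $(\langle x_\tau,x_t\rangle,0,\dots,0)$. Use one head, with $W_Q=W_K=0$ and ratio $\lambda$, to read the first coordinate. Let $W_O$ write the result back to that coordinate with the factor $1/(1-\lambda)$. The FFN then receives the scalar
$$
s_t=\langle x_\tau,x_t\rangle+\sum_{z\ge0}\lambda^z\langle x_\tau,x_{t-z}\rangle.
$$

For $t<\tau$, both $s_t$ and $\mathrm H_t(X)$ vanish. For $t\ge\tau$, $s_t$ is a nonzero polynomial in $\lambda$ of degree exactly $t-\tau$. Hence $s_\tau,\dots,s_L$ are distinct and nonzero for all but finitely many $\lambda\in(0,1)$.

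Fix such a $\lambda$. The assignment $s_t\mapsto\mathrm H_t(X)$ is well defined, and its piecewise linear interpolant is a two-layer ReLU network. Taking this network as the FFN gives zero error. ∎
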